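# Mirror models and the consistency of generalized fiducial inference for vector autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\varepsilon$-admissible subsets (EAS) method for vector autoregression (VAR) multiplies a generalized fiducial density by an indicator that keeps the transition matrix stable. We ask whether the data would enforce stability without that indicator. For a stable VAR(1) model of fixed dimension with diagonal error covariance, the answer depends only on the number $z$ of components that are pure noise. The unconstrained fiducial distribution is consistent if and only if $z\le2$. For $z\ge4$ it concentrates on models with exactly $z$ explosive roots, at odds of order $n^{z(z-3)/4}$. With a penalty of $n^{-\kappa}$ per edge, $\kappa>0$, graph selection is strongly consistent if and only if $4\kappa z>z-3$. With an unrestricted error covariance and an invertible transition matrix, consistency holds if and only if every eigenspace is one-dimensional. The cause is that the fiducial Jacobian turns the likelihood into a Whittle likelihood, which can have whole manifolds of spurious maximizers.

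*Keywords:* explosive roots, generalized fiducial inference, graph selection, inconsistency, spectral factorization, vector autoregression.

## 1. Introduction

Generalized fiducial inference (GFI) gives a posterior-like distribution in which a data-dependent Jacobian takes the place of a prior (Hannig et al., 2016). In regular models of fixed dimension, the Jacobian is expected to wash out as data accumulate. Williams, Xie and Hannig (2019) brought GFI to VAR models and proved graph selection consistency for their EAS method. Their admissibility indicator, the $h$-function, includes the clause $\|A\|_2\le c<1$ on the transition matrix. This clause looks like a technical convenience, since the likelihood of stable data is exponentially small at every explosive model.

We show that the clause can decide the outcome, and we determine exactly when it does. Without it, four independent white noise series are enough to make the fiducial probability of stability tend to zero. We also find the exact penalty needed for graph selection once the clause is removed. To our knowledge, these are the first necessary and sufficient conditions for fiducial consistency in an autoregressive model. The errors need not be Gaussian.

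The closest general result is the fiducial Bernstein–von Mises theorem of Borgert and Hannig (2024). It covers locally asymptotically normal models under an assumption that controls the Jacobian away from the true parameter, and it is illustrated on a stationary AR(2) process. Our results show that its conclusion can fail in a standard Gaussian model without such control. Murph, Hannig and Williams (2022) and Flury, Hannig and Smith (2026) construct fiducial distributions for stationary series from the covariance matrix, so explosive models do not arise there.

On the Bayesian side, Phillips (1991) observed that the Jeffreys prior of a scalar autoregression grows exponentially in the explosive region and can produce a second posterior mode. That is the nearest precedent for our mechanism. It is also classical that roots can be reflected in the unit circle without changing a spectral density (see Lippi and Reichlin, 1994), and that the associated Riccati solutions are indexed by invariant subspaces (Willems, 1971). Our contribution is to show that GFI gives these reflections polynomial weight, to compute the weight, and to find when it exceeds that of the truth.

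The data $X_1,\dots,X_n\in\mathbb R^p$ follow

$$X_t=AX_{t-1}+\Sigma^{1/2}U_t,\qquad X_0=0,\tag{1}$$

where $\Sigma^{1/2}$ is the lower triangular Cholesky factor. A superscript zero marks true values. We call $A$ *stable* if its spectral radius satisfies $\rho(A)<1$, and *explosive* if $\rho(A)>1$. A graph $G\subseteq\{1,\dots,p\}^2$ lists the entries of $A$ allowed to be nonzero, and $G_o$ is the support of $A^0$.

For intuition, take $p=1$ and $A=a$. On the exponential scale, the likelihood integrated over the variance behaves like $(1-2aa^0+a^2)^{-n/2}$, and the Jacobian like $\max(1,|a|)^n$. Their product is unchanged by $a\mapsto1/a$, so a second mode appears at $1/a^0$. We will see that each reflected root costs only a factor $n^{-1/2}$. In higher dimensions the reflections can form a continuum, each dimension of which gains a factor $n^{1/2}$. Reflecting $z$ noise components produces a copy of the orthogonal group $O(z)$, so the comparison is between $z(z-1)/2$ and $z$.

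Section 2 constructs the fiducial distribution and defines mirror models. Section 3 states the results, Section 4 evaluates the odds for white noise, and Section 5 concludes. All proofs are in the Appendix.

## 2. Methodology

Stack the observations and errors into $Y,U\in\mathbb R^{np}$, and solve (1) to write $Y=V(U,\theta)$ with $\theta=(A,\Sigma)$. The generalized fiducial density of Hannig et al. (2016) is

$$r(\theta\mid Y)\propto f(Y\mid\theta)J(Y,\theta),\qquad J(Y,\theta)=D\Big(\nabla_\theta V(u,\theta)\big|_{u=V^{-1}(Y,\theta)}\Big),\tag{2}$$

where $f$ is the Gaussian likelihood and $D(B)=\det(B'B)^{1/2}$.

Williams et al. (2019) defer their Jacobian to a supplement and describe the resulting matrix as free of parameters. We do not use that derivation. We work directly from (2), in which $V$ depends on $u$ and $\theta$ alone. Holding the lagged observations fixed while differentiating is a different construction. For diagonal $\Sigma$ it yields the usual regression posterior, to which our results do not apply.

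The measure $fJ\,d\theta$ is invariant under smooth reparametrization. We use the coordinates

$$\phi=(E,F),\qquad E=(\Sigma^{1/2})^{-1},\qquad F=EA.$$

In the *model with graph $G$*, $E$ is diagonal and $F$ is supported on $G$. In the *unrestricted model*, $E$ is lower triangular and $F$ is arbitrary. Either requirement defines a linear space $\mathcal L$, which we identify with $\mathbb R^k$ through its free entries. The parameter space is $\mathcal L^+=\{\phi\in\mathcal L:\min_jE_{jj}>0\}$. Unmarked norms and inner products are Euclidean or Frobenius.

Let $T=T(\phi)$ be the $np\times np$ matrix with diagonal blocks $E$ and subdiagonal blocks $-F$, so that (1) reads $TY=U$. Define the $np\times k$ data matrix $W$ by $W\phi=T(\phi)Y$. Differentiating $V=T^{-1}u$ gives $\nabla_\phi V=-T^{-1}W$. Therefore

$$fJ=(2\pi)^{-np/2}P_n(\phi)\,e^{-\|W\phi\|^2/2},\qquad P_n(\phi)=|\det T|\,D(T^{-1}W).\tag{3}$$

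We work with the measure $\mu(d\phi)=fJ\,d\phi/f(Y\mid\theta^0)$ on $\mathcal L^+$. It is finite and nonzero whenever $W$ has full column rank (see (9)).

Put $\Phi(\omega)=E-\omega F$, and let $\oint$ denote the average over $|\omega|=1$. Define

$$M(\phi)=\exp\oint\log|\det\Phi|,\qquad s(\phi)=(s_0,s_1)=(E'E+F'F,\ E'F).$$

Thus $M$ is the Mahler measure of $\det\Phi$, and $\Phi^*\Phi=s_0-\omega s_1-\bar\omega s_1'$ on the unit circle. Let $m(\phi)$ count the zeros of $\det\Phi$ in the open unit disc, with multiplicity. On $\mathcal L^+$, this is the number of eigenvalues of $A$ outside the unit circle.

**Definition 2.1.** A *mirror* is a point $\phi$ in the closure of $\mathcal L^+$ with $s(\phi)=s^0:=s(\phi^0)$.

The mirrors form a compact set. At a mirror, $\Phi$ is invertible on the unit circle, so $m$ is constant nearby. Taking the closure matters, because a mirror with $E_{jj}=0$ represents an infinite error variance.

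For graph selection, write $\mu_G$ for the measure $\mu$ of the model with graph $G$, and set

$$r(G\mid Y)\propto n^{-\kappa|G|}\int h\,d\mu_G,\qquad\kappa>0.\tag{4}$$

Normalizing the Jacobian by a power of $n$ per column merely shifts $\kappa$. We allow either $h\equiv1$ or the redundancy clause of Williams et al. (2019) with their tuning-free threshold,

$$h=1\Big\{\tfrac12\min_{\|b\|_0<|G|}\|\mathcal I_G(\alpha_G-b)\|^2\ge\operatorname{tr}\mathcal I_G\Big\}.\tag{5}$$

Here $\alpha_G$ holds the active entries of $A$, and $\mathcal I_G$ is the corresponding principal submatrix of $(\sum_tX_{t-1}X_{t-1}')\otimes\Sigma^{-1}$. The empty graph is included, with $h=1$. Neither choice of $h$ imposes stability.

## 3. Theoretical results

Probabilities over the data are written $P_x$, and limits of random quantities are in $P_x$-probability. We write $a_n\asymp_pb_n$ when both ratios are $O_p(1)$. The fiducial distribution is *consistent* if the mass of every neighborhood of $\theta^0$ tends to one.

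### 3.1. Conditions

The following condition is assumed throughout.

**Condition 3.1.** The dimension $p$ is fixed, $\rho(A^0)<1$, and $\Sigma^0$ is positive definite. The errors $U_t$ are i.i.d. with mean zero, identity covariance, finite fourth moments and a Lebesgue density. Except in the unrestricted model, $\Sigma^0$ is diagonal.

Let $\Gamma$ be the stationary covariance, which is the unique solution of $\Gamma=A^0\Gamma A^{0\prime}+\Sigma^0$.

**Definition 3.2.** Let $Z_o$ index the zero rows of $A^0$, and put $z=|Z_o|$. A set $S\subseteq\{1,\dots,p\}$ is *reflectable* if $A^0_{S,S^c}=0$ and $\Gamma_{SS}$ is diagonal. Its exponent is

$$\beta(S)=\frac12\binom{|S\cap Z_o|}{2}-\frac{|S|}2 .$$

The components in $Z_o$ are pure noise, although they may drive other components. When $\Sigma^0$ is diagonal, every subset of $Z_o$ is reflectable, including the empty set.

### 3.2. Results

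We first show that all mass lies near the mirrors, then weigh each mirror, and then list them. The first two lemmas apply to every model in Section 2.

**Lemma 3.3.** For every open set $\mathcal N$ containing the mirrors, there is $c>0$ such that $P_x\{\mu(\mathcal L^+\setminus\mathcal N)\le e^{-cn}\}\to1$.

**Lemma 3.4.** Let $\phi_*$ be a mirror, $m=m(\phi_*)$, and $\nu$ the dimension of the kernel of the derivative $ds(\phi_*)$ on $\mathcal L$. Let $\mathcal B_\delta$ be the ball of radius $\delta$ about $\phi_*$.

(a) There are $\delta_0>0$ and $\xi_n=O_p(1)$ such that $\mu(\mathcal B_\delta)\le\xi_n\delta^\nu n^{(\nu-m)/2}$ for all $\delta\le\delta_0$.

(b) Suppose a smooth $d$-dimensional manifold of mirrors passes through $\phi_*$, where $d=0$ is allowed. Then for all $\delta,b>0$,

$$n^{(d-m)/2}\Big/\mu\big(\mathcal B_\delta\cap\{\min\nolimits_jE_{jj}\ge bn^{-1/2}\}\big)=O_p(1).$$

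**Lemma 3.5.** For the full graph with diagonal $\Sigma$, the mirrors are a disjoint union of compact manifolds $\mathcal M_S$, one for each reflectable $S$, with $\mathcal M_\emptyset=\{\phi^0\}$. Put $Z=S\cap Z_o$. Then $\mathcal M_S$ is diffeomorphic to $O(|Z|)$, and at each of its points:

(a) $m=|S|$, and $E_{jj}=0$ exactly for $j\in Z$.

(b) The rows of $F$ outside $Z$ have the same supports as in $A^0$. The remaining rows, denoted $F_Z$, are linearly independent and supported on the columns $S$.

(c) The kernel of $ds$ consists of the pairs $(0,\dot F)$ in which $\dot F_Z=KF_Z$ for a skew-symmetric $K$ and all other rows of $\dot F$ vanish.

These lemmas determine the fiducial odds against stability,

$$\mathcal O_n=\frac{r(\rho(A)>1\mid Y)}{r(\rho(A)<1\mid Y)}.$$

**Theorem 3.6 (consistency).** Take the full graph with diagonal $\Sigma$. Then $\mathcal O_n\asymp_pn^{\beta^*}$, where $\beta^*$ is the largest $\beta(S)$ over nonempty reflectable sets. If there is no such set, $\mathcal O_n$ is exponentially small with probability tending to one. Moreover:

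(i) If $z\le2$, the fiducial distribution is consistent and $\mathcal O_n=O_p(n^{-1/2})$.

(ii) If $z=3$, then $\mathcal O_n\asymp_p1$, so it is inconsistent.

(iii) If $z\ge4$, then $\mathcal O_n\asymp_pn^{z(z-3)/4}$. For every $b>1$, the following event has fiducial probability tending to one: $A$ has exactly $z$ eigenvalues outside the unit circle, each has modulus above $b$, and $\Sigma_{jj}>b$ for all $j\in Z_o$.

A continuum of mirrors requires extra edges, so a penalty can suppress it. The next theorem gives the exact amount needed. Let $G^\dagger=G_o\cup(Z_o\times Z_o)$.

**Theorem 3.7 (strong selection consistency).** For either choice of $h$ in (4):

(i) If $4\kappa z>z-3$, then $r(G_o\mid Y)\to1$.

(ii) If $4\kappa z<z-3$, then $r(G^\dagger\mid Y)\to1$.

(iii) If $4\kappa z=z-3$, then $r(G_o\mid Y)\asymp_pr(G^\dagger\mid Y)\asymp_p1$.

Selection is therefore consistent for all stable models, in every fixed dimension, exactly when $\kappa\ge1/4$. In case (ii), the method adds a complete graph on precisely those components that cannot be predicted, and the redundancy clause does not prevent it. A weak form of the stability clause does.

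**Corollary 3.8.** Take $\Sigma$ diagonal and multiply each fiducial density by $1\{\rho(A)<1\}$. Then the distribution for the full graph is consistent, and $r(G_o\mid Y)\to1$ for every $\kappa>0$.

When $\Sigma$ is unrestricted, the failure needs no noise components and occurs at finite parameter values.

**Theorem 3.9 (unrestricted covariance).** Take the unrestricted model with $A^0$ invertible. Let $g$ be the largest dimension of a complex eigenspace of $A^0$. The fiducial distribution is consistent if and only if $g=1$. If $g\ge2$, then $n^{(g-2)/2}/\mathcal O_n=O_p(1)$.

For example, three independent AR(1) series with a common nonzero coefficient are judged explosive with fiducial probability tending to one.

### 3.3. Standalone supporting results

The first result describes the Jacobian near any point without unit roots, including points where $E$ is singular. It shows that $J$ replaces the factor $(\det E)^n$ of the likelihood by $M(\phi)^n$, which is the normalization in the likelihood of Whittle (1953).

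**Lemma 3.10.** Let $\phi_*$ be in the closure of $\mathcal L^+$, with $\Phi_*$ invertible on the unit circle, and put $m=m(\phi_*)$. There are a closed ball $\mathcal B$ about $\phi_*$ and a random continuous function $\Psi$ on $\mathcal B$, with $\Psi(\phi_*)>0$ almost surely, such that

$$\sup_{\phi\in\mathcal B\cap\mathcal L^+}\Big|\frac{P_n(\phi)}{M(\phi)^n\,n^{(k-m)/2}}-\Psi(\phi)\Big|\to0 .$$

The second result says that each rotational degree of freedom costs at least two edges.

**Lemma 3.11.** Let $F_Z$ be a $\zeta\times p$ matrix of full row rank, supported on a set $H$ of positions. Let $\mathcal C$ be the space of $\zeta\times\zeta$ matrices $B$ for which $BF_Z$ is supported on $H$. If the skew-symmetric members of $\mathcal C$ form a space of dimension $\nu$, then $|H|\ge\dim\mathcal C\ge2\nu+\zeta$.

## 4. An explicit example

For white noise, the leading term of the odds has a closed form. Put

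$$C_0=n^{-1/2}\sum_{t=1}^n(X_tX_t'-I),\qquad C_1=n^{-1/2}\sum_{t=1}^nX_tX_{t-1}',\qquad\lambda(x)=\int_0^\infty e^{ux-u^2/2}du .$$

**Proposition 4.1.** Let $A^0=0$, $\Sigma^0=I$ and $p\ge3$, and take the full graph with diagonal $\Sigma$. Then $\mathcal O_n=(1+o_p(1))\,n^{p(p-3)/4}R_n$, where

$$R_n=\frac{\pi^{p(p-1)/4}}{(2\pi)^{p^2/2}}\prod_j|X_{1,j}|\;\exp\Big\{\frac{\|X_n\|^2+\sum_{i<j}(C_0)_{ij}^2-\|C_1\|^2}2\Big\}\int_{O(p)}\prod_j\lambda\big((C_1Q')_{jj}\big)\,dQ$$

and $dQ$ is surface measure on $O(p)\subset\mathbb R^{p\times p}$.

The first and last observations thus retain their influence however long the series is. Williams et al. (2019) analyze differenced prices of eight stocks. For eight series of exact white noise, the unconstrained odds against stability grow like $n^{10}$.

## 5. Concluding remarks

A stability clause is necessary for the fiducial distribution (2) to be consistent at every stable VAR(1) model, and for diagonal $\Sigma$ the clause $\rho(A)<1$ suffices. Nothing here contradicts the theorems of Williams et al. (2019), which keep their clause.

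The failure is not confined to exact zeros. With Gaussian errors, the laws under $A^0+O(n^{-1/2})$ are contiguous to those under $A^0$, so divergence of $\mathcal O_n$ persists along such sequences.

Our results concern fixed $p$, one lag and the Euclidean Jacobian. We have not treated growing dimension, or singular $A^0$ with unrestricted $\Sigma$.

## References

Borgert, J. E. and Hannig, J. (2024). A Bernstein–von Mises theorem for generalized fiducial distributions. arXiv:2401.17961.

Flury, H., Hannig, J. and Smith, R. (2026). Constrained fiducial inference for Gaussian models. arXiv:2602.11080.

Hannig, J., Iyer, H., Lai, R. C. S. and Lee, T. C. M. (2016). Generalized fiducial inference: a review and new results. *J. Amer. Statist. Assoc.* 111, 1346–1361.

Lippi, M. and Reichlin, L. (1994). VAR analysis, nonfundamental representations, Blaschke matrices. *J. Econometrics* 63, 307–325.

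Murph, A. C., Hannig, J. and Williams, J. P. (2022). Generalized fiducial inference on differentiable manifolds. arXiv:2209.15473.

Phillips, P. C. B. (1991). To criticize the critics: an objective Bayesian analysis of stochastic trends. *J. Appl. Econometrics* 6, 333–364.

Whittle, P. (1953). The analysis of multiple stationary time series. *J. Roy. Statist. Soc. B* 15, 125–139.

Willems, J. C. (1971). Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automat. Control* 16, 621–634.

Williams, J. P., Xie, Y. and Hannig, J. (2019). The EAS approach for graphical selection consistency in vector autoregression models. arXiv:1906.04812.

## 6. Appendix

We prove the theorems first and then the lemmas. Positive constants $c,C$ may change from line to line.

One normalization simplifies the algebra of mirrors. Multiplying $E$ and $F$ on the right by $(\Sigma^0)^{1/2}$ preserves $\mathcal L^+$ and the zeros of $\det\Phi$, and transforms $s$ by an invertible linear map. It replaces $A^0$ by a similar matrix. In the diagonal case it also preserves supports and reflectable sets. When computing mirrors and kernels, we may therefore assume $\phi^0=(I,A^0)$.

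**Proof of Theorem 3.6.** Let $\zeta=|S\cap Z_o|$. By Lemma 3.5, on $\mathcal M_S$ we have $\nu=d=\binom\zeta2$ and $m=|S|$. Cover $\mathcal M_S$ by finitely many balls and apply Lemma 3.4. Every sufficiently small neighborhood $\mathcal N_S$ then satisfies

$$\mu(\mathcal N_S)\asymp_pn^{\beta(S)}.$$

On $\mathcal N_S\cap\mathcal L^+$, the matrix $A$ has $|S|$ eigenvalues outside the unit circle and none on it. By Lemma 3.3 the remaining mass is exponentially small. Since $\beta(\emptyset)=0$, the claim about $\mathcal O_n$ follows.

For nonempty $S$ with $\zeta\le2$, we have $\beta(S)\le-1/2$. In general $\beta(S)\le\zeta(\zeta-3)/4$, with equality only if $S\subseteq Z_o$. Hence for $z\ge3$ the unique nonempty maximizer is $Z_o$. This proves (i), (ii) and the rate in (iii).

If $z\ge4$, the mass concentrates on arbitrarily small neighborhoods of $\mathcal M_{Z_o}$. On that manifold, $z$ rows of $E$ vanish, so all $z$ zeros of $\det\Phi$ in the disc are at the origin. The explosive eigenvalues at nearby points are the reciprocals of the perturbed zeros, and $\Sigma_{jj}=E_{jj}^{-2}$. This completes (iii). ∎

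**Proof of Theorem 3.7.** Put $w(G)=n^{-\kappa(|G|-|G_o|)}\int h\,d\mu_G$ and

$$\chi(\zeta)=\zeta(\zeta-3-4\kappa\zeta)/4 .$$

*Upper bounds.* The mirrors for $G$ are the points in Lemma 3.5 with $F$ supported on $G$. There are none unless $G\supseteq G_o$, so all other graphs are exponentially negligible by Lemma 3.3.

Let $G\supseteq G_o$, and take one of its mirrors in $\mathcal M_S$, with $\zeta=|S\cap Z_o|$. By Lemma 3.4(a), a small ball about it contributes $O_p(n^x)$ to $w(G)$, where

$$x=(\nu-|S|)/2-\kappa(|G|-|G_o|).$$

Finitely many such balls cover the mirrors. If $\zeta=0$, then $\nu=0$ and $x\le0$, with strict inequality unless $G=G_o$.

Suppose $\zeta\ge1$. Since $G_o$ has no edges in the rows $Z_o$, Lemmas 3.5(c) and 3.11 give $|G|-|G_o|\ge2\nu+\zeta$. Hence

$$x\le(\nu-\zeta)/2-\kappa(2\nu+\zeta).$$

The right side is affine in $\nu\in[0,\binom\zeta2]$. It is negative at the left endpoint and equals $\chi(\zeta)$ at the right endpoint.

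In case (i), $\chi(\zeta)<0$ for $1\le\zeta\le z$, so $w(G)\to0$ for every $G\ne G_o$.

In the other cases $z\ge4$ and $\kappa<1/4$. Then $\chi$ is strictly convex with $\chi(0)=0\le\chi(z)$, so $x\le\chi(z)$. For $\zeta\ge1$, equality forces $S=Z_o$, $\nu=\binom z2$ and $|G|-|G_o|=z^2$. In that event, the space $\mathcal C$ of Lemma 3.11 contains every $z\times z$ matrix. Since $F_{Z_oZ_o}$ is invertible, $G=G^\dagger$.

*Lower bounds.* The matrix $\mathcal I_G$ is block diagonal over the rows of $A$. Its $i$th block is $E_{ii}^2$ times a principal submatrix of $\sum_tX_{t-1}X_{t-1}'$, and $n^{-1}$ times this sum tends to $\Gamma$. So with probability tending to one, uniformly for bounded $\phi$, the left side of the inequality in (5) is at least $cn^2\min_{(i,j)\in G}E_{ii}^2F_{ij}^2$ and the right side is at most $Cn$.

Thus $h=1$ near $\phi^0$ for $G=G_o$, and Lemma 3.4(b) gives $w(G_o)\asymp_p1$.

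For $G=G^\dagger$, the whole of $\mathcal M_{Z_o}$ consists of mirrors. Choose $\phi_*$ on it with no zero entry in $F_{Z_oZ_o}$. For small $\delta$ and large $b$, we have $h=1$ on the set in Lemma 3.4(b). Hence $w(G^\dagger)\asymp_pn^{\chi(z)}$ in cases (ii) and (iii). There are finitely many graphs, so all three claims follow. ∎

**Proof of Corollary 3.8.** The indicator equals one near $\phi^0$ and zero near every other mirror. Lemmas 3.3 and 3.4 give consistency. In the preceding proof only $S=\emptyset$ now contributes, and it has $x=-\kappa(|G|-|G_o|)$. ∎

**Proof of Theorem 3.9.** Assume $\phi^0=(I,A^0)$. At a mirror $E'F=A^0$, so $E$ is invertible. We may then use $P=E'E$ and $s_1$ as smooth coordinates, in which $s_0=P+s_1'P^{-1}s_1$. With $\Pi=I-P$, the remaining mirror equation is

$$\Pi=A^{0\prime}(P^{-1}-I)A^0 .$$

The matrices $\Pi$ and $P^{-1}-I$ have the same range $\mathcal V$, so $A^{0\prime}\mathcal V=\mathcal V$. In an orthonormal basis adapted to $\mathcal V\oplus\mathcal V^\perp$,

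$$A^0=\begin{pmatrix}A_1&0\\ *&A_2\end{pmatrix},\qquad\Pi=\begin{pmatrix}\Pi_1&0\\0&0\end{pmatrix}.$$

The equation becomes $\Pi_1=A_1'(\Pi_1^{-1}-I)^{-1}A_1$, that is, $\Pi_1^{-1}=I+A_1\Pi_1^{-1}A_1'$. Its unique solution is $\Pi_1^{-1}=\Gamma_{11}\succ I$, which does make $P$ positive definite.

Mirrors therefore correspond bijectively to real invariant subspaces of $A^{0\prime}$. If the columns of $H$ are a basis of $\mathcal V$, then $\Pi=H(H'\Gamma H)^{-1}H'$, and this formula defines a smooth embedding of the Grassmannian. The transition matrix of the mirror is $\tilde A=P^{-1}A^0$. It is block triangular with diagonal blocks $\Gamma_{11}(A_1')^{-1}\Gamma_{11}^{-1}$ and $A_2$. Hence $m=\dim\mathcal V$.

The kernel of $ds$ is given by $\dot s_1=0$ and $\dot P=\tilde A'\dot P\tilde A$, with $\dot P$ symmetric. The two blocks have disjoint spectra, so $\tilde A$ is similar to $\operatorname{diag}((A_1')^{-1},A_2)$. In that basis, the diagonal blocks of $\dot P$ vanish because $A_1$ and $A_2$ are stable. Consequently

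$$\nu=\dim\{B:A_1B=BA_2\}.$$

*Case 1: $g=1$.* There are finitely many invariant subspaces, and $A_2$ has a cyclic vector $v$. A solution $B$ is determined by $Bv\in\mathbb R^m$, so $\nu\le m$. By Lemma 3.4(a), the $\delta$-balls about the mirrors other than $\phi^0$ have total mass at most $\xi_n\max(\delta,n^{-1/2})$, where $\xi_n=O_p(1)$ does not depend on $\delta$. Lemma 3.3 applies for each $\delta$, and $\delta$ is arbitrarily small. So the mass outside any fixed neighborhood of $\phi^0$ is $o_p(1)$. The mass of a small such neighborhood is $\asymp_p1$, which proves consistency.

*Case 2: $g\ge2$.* If the relevant eigenvalue is real, the lines in its eigenspace for $A^{0\prime}$ give a manifold of mirrors with $d=g-1$ and $m=1$. Otherwise, the planes spanned by the real and imaginary parts of its eigenvectors give one with $d=2(g-1)$ and $m=2$. Either way $d-m\ge g-2$. The stable region has mass $O_p(1)$, since $\phi^0$ is the only mirror with $m=0$. Lemma 3.4(b) completes the proof. ∎

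**Preliminaries for the lemmas.** Put $\hat\gamma=n^{-1}\big(\sum_{t=1}^nX_tX_t',\,-2\sum_{t=1}^nX_tX_{t-1}'\big)$. Expanding the square gives

$$\|T(\phi)Y\|^2=n\langle s(\phi),\hat\gamma\rangle-\|FX_n\|^2.$$

Under Condition 3.1, $X_n=O_p(1)$, and sample autocovariances at each fixed lag converge in $L^2$ at rate $n^{-1/2}$. Thus $\hat\gamma=\gamma+O_p(n^{-1/2})$, where

$$q(\phi):=\langle s(\phi),\gamma\rangle=\oint\|\Phi(\Phi^0)^{-1}\|^2 .$$

In particular, $W'W/n$ converges to the positive definite quadratic form $q$.

With $\Omega=(\Phi(\Phi^0)^{-1})^*\Phi(\Phi^0)^{-1}$, define

$$\mathcal D(\phi)=\log\frac{M(\phi^0)}{M(\phi)}+\frac{q(\phi)-p}2=\frac12\oint(\operatorname{tr}\Omega-\log\det\Omega-p).\tag{6}$$

The function $\Omega-I$ depends linearly and injectively on $s-s^0$. Hence $\mathcal D\ge0$, its zeros are the mirrors, and near them it lies between two positive multiples of $\|s-s^0\|^2$.

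Jensen's formula gives $M(\phi^0)=\det E^0$. By (3), the density of $\mu$ is therefore $P_nM^{-n}e^{\ell_n}$, where

$$\ell_n=-n\mathcal D-\frac n2\langle s-s^0,\hat\gamma-\gamma\rangle+\frac{\|FX_n\|^2-\|F^0X_n\|^2}2 .\tag{7}$$

It follows that on a neighborhood of the mirrors, for some $\xi_n=O_p(1)$,

$$-Cn\|s-s^0\|^2-\xi_n\le\ell_n\le-cn\|s-s^0\|^2+\xi_n .\tag{8}$$

**Proof of Lemma 3.3.** Let $\tau_1\ge\dots\ge\tau_{np}$ be the singular values of $T$. The map $T^{-1}$ expands $k$-dimensional volume by at most the product of its $k$ largest singular values. Thus

$$P_n(\phi)\le D(W)\prod_{i\le np-k}\tau_i\le D(W)(2\|\phi\|)^{np-k},\tag{9}$$

and $D(W)=O_p(n^{k/2})$. With probability tending to one, the density of $\mu$ on $\|\phi\|\ge1$ is at most $D(W)C^n\|\phi\|^{np}e^{-cn\|\phi\|^2}$. For a large constant $b$, its integral over $\|\phi\|>b$ is exponentially small.

It remains to treat the compact set $\mathcal K$ of points in the closure of $\mathcal L^+$ with $\|\phi\|\le b$ and $\phi\notin\mathcal N$. The matrix $T$ is a submatrix of the block circulant with $n+1$ block rows and symbol $\Phi$. Passing to a submatrix cannot increase singular values. So for every $\eta>0$,

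$$\prod_{i\le np-k}\tau_i\le\eta^{-k}\det(\eta^2I+T'T)^{1/2}\le\eta^{-k-p}\prod_{\omega^{n+1}=1}\det\big(\eta^2I+\Phi(\omega)^*\Phi(\omega)\big)^{1/2}.$$

Define $\mathcal D_\eta$ by replacing $\log M(\phi)$ in the first expression in (6) with $\frac12\oint\log\det(\eta^2I+\Phi^*\Phi)$. The Riemann sums converge uniformly on $\mathcal K$. Hence $n^{-1}$ times the log density is at most $-\mathcal D_\eta+o_p(1)$, uniformly there.

The continuous functions $\mathcal D_\eta$ increase to $\mathcal D$ as $\eta\downarrow0$, and $\mathcal D>0$ on $\mathcal K$. By compactness, $\min_{\mathcal K}\mathcal D_\eta>0$ for some $\eta$. ∎

**Proof of Lemma 3.4.** By Lemma 3.10, the density near $\phi_*$ is $n^{(k-m)/2}(\Psi+o_p(1))e^{\ell_n}$, uniformly.

(a) As local coordinates, take $k-\nu$ entries of $s-s^0$ with independent differentials, together with $\nu$ linear functions of $\phi-\phi_*$. By (8), integration over the former contributes $O_p(n^{-(k-\nu)/2})$. The latter range over a set of volume $O(\delta^\nu)$.

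(b) Given $\epsilon>0$, shrink $\delta$ until $P_x(\inf_{\mathcal B_\delta}\Psi\ge\delta)\ge1-\epsilon$. Inside $\mathcal B_{\delta/2}$, the manifold contains at least $cn^{d/2}$ points at mutual distances at least $3n^{-1/2}$. Shift each by $(b+1)n^{-1/2}(I,0)$ and take the ball of radius $n^{-1/2}$ about it. For large $n$, these balls are disjoint and lie in the stated set. Their total volume is at least $cn^{(d-k)/2}$, and $n\|s-s^0\|^2$ is bounded on them. The lower bound in (8) gives the claim. ∎

**Proof of Lemma 3.5.** Assume $\phi^0=(I,A^0)$ and put $\Pi=I-E^2$. The mirror equations are equivalent to

$$EF=A^0,\qquad F'\Pi F=\Pi .\tag{10}$$

They give $\Pi-A^{0\prime}\Pi A^0=F'\Pi^2F\succeq0$. Iterating and using stability shows that $\Pi\succeq0$.

Let $S=\{j:\Pi_{jj}>0\}$. By (10), $F_{S,S^c}=0$, hence $A^0_{S,S^c}=0$, and $Q=\Pi_S^{1/2}F_{SS}\Pi_S^{-1/2}$ is orthogonal. Therefore

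$$A^0_{SS}\Pi_S^{-1}A^{0\prime}_{SS}=E_S\Pi_S^{-1}E_S=\Pi_S^{-1}-I .\tag{11}$$

This Lyapunov equation forces $\Pi_S^{-1}=\Gamma_{SS}$. So $S$ is reflectable and determines $E$. Since $\Gamma_{jj}=1+(A^0\Gamma A^{0\prime})_{jj}$, we have $E_{jj}=0$ exactly for $j\in Z$. The equation $EF=A^0$ then determines the rows of $F$ outside $Z$.

Conversely, given a reflectable $S$, define $E$ and those rows in this way. By (11), the rows of $Q$ indexed by $S\setminus Z$ are orthonormal. Their orthogonal completions form a copy of $O(|Z|)$, and each completion solves (10). Also,

$$\det\Phi(\omega)=\det(E_S-\omega Q)\,\det(I-\omega A^0_{S^cS^c}).$$

Because $\|E_S\|_2<1$, the first factor has $|S|$ zeros in the disc. The second has none. This proves everything except (c).

Let $(\dot E,\dot F)$ be in the kernel of $ds$. The equation $\dot EF+E\dot F=0$ gives $\dot E_{jj}=0$ on $Z$, because those rows of $F$ are nonzero. So $\dot E=\Delta E$ and $\dot F=-\Delta F+H$, where $\Delta$ is diagonal and zero on $Z$, and $H$ vanishes outside the rows $Z$. The equation $\dot s_0=0$ reads

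$$2(E\Delta E-F'\Delta F)+H'F+F'H=0 .\tag{12}$$

Its $(S^c,S^c)$ block is $\Delta_{S^c}=A^{0\prime}_{S^cS^c}\Delta_{S^c}A^0_{S^cS^c}$. Stability gives $\Delta_{S^c}=0$.

Next put $S_1=S\setminus Z$ and $N=E_SF_{SS}^{-1}$. This matrix is similar to $E_SQ'$ and has zero rows on $Z$, so its $(S_1,S_1)$ block $N_1$ is stable. Multiply the $(S,S)$ block of (12) by $(F_{SS}')^{-1}$ on the left and $F_{SS}^{-1}$ on the right. The terms involving $H$ vanish on $(S_1,S_1)$, leaving $\Delta_{S_1}=N_1'\Delta_{S_1}N_1$. Hence $\Delta=0$.

What remains is $H_Z'F_Z+F_Z'H_Z=0$. Since $F_Z$ has full row rank, this holds exactly when $H_Z=KF_Z$ with $K+K'=0$. ∎

**Proof of Lemma 3.10.**

*Step 1: separating the roots.* Near $\phi_*$, the matrix $E-F$ is invertible. Put $\Theta=(E-F)^{-1}E$, so that $\Phi(\omega)=(E-F)\{\Theta-\omega(\Theta-I)\}$. Exactly $m$ eigenvalues of $\Theta$ have real part below $1/2$, and the rest have real part above $1/2$.

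Spectral projections are continuous. So on a small ball $\mathcal B$ we can write $\Theta=R\operatorname{diag}(\Theta_+,\Theta_-)R^{-1}$ with real continuous factors, where $\Theta_-$ carries the former $m$ eigenvalues. Then

$$\Phi(\omega)=L\operatorname{diag}(I-\omega B,\ N-\omega I_m)R^{-1},$$

where $B=\Theta_+^{-1}(\Theta_+-I)$, $N=(\Theta_--I)^{-1}\Theta_-$ and $L=(E-F)R\operatorname{diag}(\Theta_+,\Theta_--I)$.

Both $B$ and $N$ are stable, so $\|B^j\|+\|N^j\|\le C\varrho^j$ on $\mathcal B$ for some $\varrho<1$. Jensen's formula gives $M=|\det L/\det R|$. Hence $|\det T|=M^n|\det N^n|$, and $N$ is invertible on $\mathcal B\cap\mathcal L^+$.

*Step 2: an exact formula.* For $\dot\phi\in\mathcal L$, put $w_t=\dot EX_t-\dot FX_{t-1}$ and split $L^{-1}w_t=(a_t,b_t)$. The $t$th block of $T^{-1}W\dot\phi$ is $R(x_t,y_t)$, where

$$x_t-Bx_{t-1}=a_t,\qquad Ny_t-y_{t-1}=b_t,\qquad x_0=0,\quad y_0=0 .$$

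Define the $m\times k$ matrix $\Xi_n$ by $\Xi_n\dot\phi=\sum_{u=1}^nN^{u-1}b_u$. The solution is

$$x_t=\sum_{u=1}^tB^{t-u}a_u,\qquad y_t=-\sum_{u=t+1}^nN^{u-t-1}b_u+N^{-t}\Xi_n\dot\phi .$$

Thus $T^{-1}W=\widetilde W+HN^{-n}\Xi_n$. Here the $t$th block of $H$ is $R_-N^{n-t}$, with $R_-$ the last $m$ columns of $R$. The $t$th block of $\widetilde W\dot\phi$ is $\sum_{u=1}^nK_{t-u}w_u$, where the $K_j$ are the Laurent coefficients of $\Phi^{-1}$ on the unit circle and $\|K_j\|\le C\varrho^{|j|}$.

We claim that

$$\frac{P_n^2}{M^{2n}}=\left|\det\begin{pmatrix}\widetilde W'\widetilde W&\widetilde W'H&\Xi_n'\\ H'\widetilde W&H'H&-(N^n)'\\ \Xi_n&-N^n&0\end{pmatrix}\right| .\tag{13}$$

Add the second block column, multiplied by $N^{-n}\Xi_n$, to the first, and perform the transposed row operation. The upper left block becomes the Gram matrix of $T^{-1}W$, and the blocks $\Xi_n$ and $\Xi_n'$ become zero. The absolute determinant is then $D(T^{-1}W)^2(\det N^n)^2$, which proves (13).

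*Step 3: the limit.* Uniformly on $\mathcal B$, the matrix $\widetilde W'\widetilde W/n$ converges in probability to the positive definite matrix $\mathcal G$ of the form

$$\dot\phi\mapsto\oint\|\Phi^{-1}\dot\Phi(\Phi^0)^{-1}\|^2 .$$

To see this, fix $\dot\phi$ and set $w_t=0$ outside $1\le t\le n$. The uniform error is at most $C\sum_{i,j}\varrho^{|i|+|j|}e_{n,ij}$, where $e_{n,ij}$ is the distance of $n^{-1}\sum_{t=1}^nw_{t-i}w_{t-j}'$ from its limit. These distances do not depend on $\phi$. Their means are uniformly bounded and tend to zero for each $i,j$, so dominated convergence applies.

The geometric bounds give three further facts, all uniform on $\mathcal B$. First, $\widetilde W'H=O_p(1)$. Second, $H'H\to\mathcal H:=\sum_{j\ge0}(R_-N^j)'R_-N^j\succ0$. Third, $\Xi_n$ converges almost surely to a continuous limit $\Xi$.

Multiply the matrix in (13) on both sides by $\operatorname{diag}(n^{-1/2}I_k,I_m,n^{1/2}I_m)$. This multiplies its determinant by $n^{m-k}$. The blocks $n^{-1/2}\widetilde W'H$ and $n^{1/2}N^n$ vanish in the limit, and we obtain the stated convergence with

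$$\Psi^2=\det\mathcal G\;\det\mathcal H\;\det(\Xi\mathcal G^{-1}\Xi').\tag{14}$$

Empty determinants equal one.

*Step 4: positivity.* We must show that $\Xi(\phi_*)$ has rank $m$ almost surely. The matrix $\Xi$ is linear in the errors. Given $U_3,U_4,\dots$, the quantity $\det(\Xi\Xi')$ is therefore a polynomial in $(U_1,U_2)$. Its homogeneous part of degree $2m$ is obtained by setting the later errors to zero.

With those errors zero, choose $U_1,U_2$ so that $X_1=\mathbf 1$ and $X_t=0$ for $t\ge2$. For diagonal $\Delta$, the vector $\Xi(\Delta,0)$ then consists of the last $m$ entries of $L^{-1}\Delta\mathbf 1$, and these range over $\mathbb R^m$. The polynomial is thus nonzero. Since $(U_1,U_2)$ has a density, it vanishes with probability zero. ∎

**Proof of Lemma 3.11.** The map $B\mapsto BF_Z$ is injective, so $|H|\ge\dim\mathcal C$. The space $\mathcal C$ contains the identity and is closed under left multiplication by diagonal matrices.

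Let $\mathcal S$ be its subspace of skew-symmetric matrices, and fix a diagonal $\Delta$ with distinct entries. Suppose $K_1+\Delta K_2+\Lambda=0$, with $K_1,K_2\in\mathcal S$ and $\Lambda$ diagonal. The diagonal entries give $\Lambda=0$. Adding the transpose gives $\Delta K_2=K_2\Delta$, so $K_2=0$ and then $K_1=0$. Hence $(K_1,K_2,\Lambda)\mapsto K_1+\Delta K_2+\Lambda$ is an injection into $\mathcal C$, and $\dim\mathcal C\ge2\nu+\zeta$. ∎

**Proof of Proposition 4.1.** By the proof of Theorem 3.6, it suffices to compare neighborhoods of $(I,0)$ and of $\{(0,Q):Q\in O(p)\}$. Here $k=p^2+p$.

In (14), $\mathcal G=I$ at all these points, so $\Psi(I,0)=1$. At $(0,Q)$ we may take $R=I$, $L=Q$ and $N=0$. Then $\mathcal H=I$ and $\Xi\dot\phi=Q'\dot EX_1$, so $\Psi(0,Q)=\prod_j|X_{1,j}|$.

Put $(v_0,v_1)=\sqrt n(s-s^0)$. Uniformly for bounded $(v_0,v_1)$, equations (6) and (7) give

$$\ell_n=-\tfrac14\|v_0\|^2-\tfrac12\langle v_0,C_0\rangle-\tfrac12\|v_1\|^2+\langle v_1,C_1\rangle+\tfrac12\|FX_n\|^2+o_p(1).$$

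In both substitutions below, $\|(v_0,v_1)\|$ is bounded below by a constant times the norm of the rescaled coordinates. So (8) controls the tails, and the expansion may be integrated.

Near $(I,0)$, put $E=I+n^{-1/2}\operatorname{diag}(u)$ and $F=n^{-1/2}B$. Then $(v_0,v_1)\to(2\operatorname{diag}(u),B)$. Gaussian integration gives the mass

$$(1+o_p(1))\,\pi^{p/2}(2\pi)^{p^2/2}\exp\Big\{\tfrac14\sum_j(C_0)_{jj}^2+\tfrac12\|C_1\|^2\Big\}.$$

Near the orthogonal group, put $E=n^{-1/2}\operatorname{diag}(u)$ with $u>0$, and $F=Q(I+n^{-1/2}H)$ with $H$ symmetric. Then $(v_0,v_1)\to(2H,\operatorname{diag}(u)Q)$, and

$$d\phi=(1+o(1))\,n^{-p/2-p(p+1)/4}\,du\,dH\,dQ,$$

where $dH$ is Euclidean volume for the Frobenius norm. Including the factor $n^{(k-p)/2}$ from Lemma 3.10, the mass is $1+o_p(1)$ times

$$n^{p(p-3)/4}\,\pi^{p(p+1)/4}\,e^{\|C_0\|^2/4+\|X_n\|^2/2}\prod_j|X_{1,j}|\int_{O(p)}\prod_j\lambda\big((C_1Q')_{jj}\big)\,dQ .$$

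The ratio of the two masses is the stated expression. ∎
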